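# Cancelling Pairs: Short Proofs for Certified Unlearning in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks that a model from which data have been removed be indistinguishable from one retrained without them. For continual learning (CL), Hu, Duan and Zhang (2026) proved such a guarantee, with a bound on the post-unlearning excess risk, for a gradient-based and a Hessian-based method. Their analysis is long, chiefly because each Hessian correction depends on all earlier ones. In this work, we give a short, self-contained proof for both methods. The CL excess risk and the gradient-based error each follow from a scalar recursion. For the Hessian-based method, one identity groups all deletions and corrections into pairs that cancel under the stored Hessians. It replaces the nested matrix inductions of the original proof. Our bounds cover non-convex losses, inexact Hessians and arbitrary deletion orders, with the same or smaller constants.

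## 1. Introduction

A deployed model may have to forget part of its training data at a user's request. Certified unlearning (Guo et al., 2020) makes this requirement precise by comparing the released model with a retrained one. Gradient-based methods meet it through further training and noise (Neel et al., 2021). Hessian-based methods first estimate the retrained model from stored curvature (Sekhari et al., 2021; Qiao et al., 2025).

In CL, tasks arrive one at a time and old datasets are discarded. Hu, Duan and Zhang (2026), henceforth HDZ, adapted both approaches to this setting, called continual learning-unlearning (CLU). Their main result is that the released model is certified and has excess risk at most

$$L\gamma_t\Big(1+\frac{\sqrt{2d\ln(1.25/\delta)}}{\varepsilon}\Big)+\mathcal E(\lambda).$$

Here $\mathcal E(\lambda)$ bounds the excess risk of retraining (their Theorem 3.1). The quantity $\gamma_t$ bounds the distance to the retrained model (their Theorem 4.1 and Proposition 5.2 for the two methods).

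Two things make the proof long. First, trajectories are expanded into sums of matrix products even where only a distance is needed. Second, a late request can delete a task whose Hessian was used in an earlier correction. HDZ handle this with six lemmas and five inductions that track the matrix coefficient of each deleted update. Appendix A reviews further related work. We address two questions:

*(i) Which parts of the guarantee follow from one-step inequalities between distances?*

*(ii) What structure do the Hessian corrections preserve under an arbitrary deletion order?*

Our contributions are the following.

- We derive the CL excess risk bound and the gradient-based guarantee from scalar recursions. A single net replaces the Rademacher argument and improves the leading statistical term by a factor of four. In the non-convex case with at least two retained tasks, no statistical term is needed.
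- We show that deletions and Hessian corrections always form a sum of *cancelling pairs*. This is the main new step. It yields the full Hessian-based bound, including its recursively defined disorder coefficients.
- We recover the second-order and forgetting-enhanced bounds with the same tools.

Results 3.1–5.4 carry the same numbers as their counterparts in HDZ. No lemma of that paper is assumed.

## 2. Problem formulation for CLU

This section restates the framework of HDZ in lighter notation.

### 2.1 Learning and unlearning stages

Task $j$ has a dataset $D_j$ of $n_j$ independent samples from $\mathcal D_j$. For a loss $\ell(w,z)$ with $w\in\mathbb R^d$, let $\hat F_j$ and $F_j$ be its empirical and population risks. Let $\mathcal W$ be the open ball of radius $r$ about the initial model $x_0=w_0$.

**Stage I: Learning.** Write $x\to_j y$ if

$$y\in\arg\min_{w\in\mathcal W}\ \hat F_j(w)+\tfrac\lambda2\|w-x\|^2 .$$

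At time $j$ the learner takes the step $x_{j-1}\to_j y_j$ and sets $\Delta_j=x_{j-1}-y_j$.

**Stage II: Unlearning.** A request $S_j\subseteq[j]\setminus S_{\le j-1}$ arrives, where $S_{\le j}=S_1\cup\dots\cup S_j$. The learner sets $x_j=y_j+\bar\Delta_j$. The correction $\bar\Delta_j$ depends on the method and is zero when $S_j=\emptyset$.

Fix a time $t$ and a request history. Let $t_1<\dots<t_k\le t$ be the times of the nonempty requests, and put $S=S_{\le t}$ and $N=t-|S|$. The *retrained* trajectory starts at $v_0=w_0$, with $v_j=v_{j-1}$ for $j\in S$ and $v_{j-1}\to_j v_j$ otherwise. The *approximation error* is $e_j=v_j-x_j$. We count surviving tasks by

$$m_a(s,q)=\big|(s,q]\setminus S_{\le t_a}\big|,\qquad m(s,q)=\big|(s,q]\setminus S\big|.$$

### 2.2 Objectives and assumptions

Given a bound $\gamma_t$ on $\|e_t\|$ and a multiplier $c>0$, the learner publishes $x_t+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ and $\sigma=c\gamma_t/\varepsilon$.

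**Definition 2.1 (Certified continual unlearning).** A method is $(\varepsilon,\delta)$-certified if, for all times, datasets, request histories and measurable sets $\mathcal O$,

$$\Pr(x_t+\zeta\in\mathcal O)\le e^\varepsilon\Pr(v_t+\zeta\in\mathcal O)+\delta,$$

and the same holds with $x_t$ and $v_t$ exchanged.

**Definition 2.2 (Post-unlearning excess risk).** For $N\ge1$, let $F=\frac1N\sum_{j\in[t]\setminus S}F_j$ and

$$\mathcal E_{\rm LU}=\mathbb EF(x_t+\zeta)-\inf_{\mathcal W}F,\qquad \mathcal E_{\rm L}=\mathbb EF(v_t)-\inf_{\mathcal W}F .$$

**Assumption 2.3 (Curvature).** Each $\ell(\cdot,z)$ is $L$-Lipschitz. For $z$ in the support of any task, its gradient is locally Lipschitz on $\mathcal W$, and $\mu I\preceq\nabla^2\ell(w,z)\preceq MI$ at every $w\in\mathcal W$ where the Hessian exists. The constant $\mu$ may be negative.

**Assumption 2.4 (Localization).** Each $\hat F_j$ has a minimizer $\hat w_j$ over $\mathcal W$. The states $x_j,y_j,v_j$ exist and lie in $\mathcal W$.

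We use one published result on Gaussian noise. Let $\varepsilon>0$, $0<\delta<1$ and $Q(u)=\Pr(\mathcal N(0,1)>u)$. Call $c$ *valid* if

$$Q\big(c-\tfrac{\varepsilon}{2c}\big)-e^\varepsilon Q\big(c+\tfrac{\varepsilon}{2c}\big)\le\delta. \tag{1}$$

**Gaussian mechanism** (Balle and Wang, 2018, Theorem 8). *Let $\gamma>0$. The two inequalities of Definition 2.1 hold for all pairs of Gaussians with covariance $(c\gamma/\varepsilon)^2I$ and means at distance at most $\gamma$ if and only if $c$ is valid. The worst case is distance exactly $\gamma$.*

HDZ use $c_0=\sqrt{2\ln(1.25/\delta)}$. This is valid for all $\varepsilon<1$ (Dwork and Roth, 2014, Theorem A.1). It is also valid at their experimental values $(\varepsilon,\delta)=(8,10^{-6})$, where the left side of (1) is about $6.5\times10^{-7}$. The multiplier $c_0+\sqrt{\varepsilon/2}$ is valid for every $\varepsilon$, since the left side is then at most $Q(c_0)\le\delta$.

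**Remark.** We have made explicit two conditions that HDZ use without stating.

- They assume Hessian bounds almost everywhere, but their proofs integrate the Hessian to recover gradient differences. That step requires the Lipschitz gradient in Assumption 2.3.
- They place no restriction on $\varepsilon$, but their appeal to the Gaussian mechanism requires $c_0$ to be valid.

Appendix F shows that their statements are false if either condition is dropped.

## 3. Excess Risk in CL

We first bound the risk of retraining. Throughout, $\lambda>\max\{0,-\mu\}$ and

$$\rho=\frac{\lambda}{\lambda+\mu},\qquad \kappa=\max\Big\{\frac{M}{M+\lambda},\frac{|\mu|}{\mu+\lambda}\Big\},\qquad B=\sup_{w\in\mathcal W,\,z}|\ell(w,z)|.$$

**Theorem 3.1.** *Under Assumptions 2.3 and 2.4,*

$$\mathcal E_{\rm L}\le\mathcal E(\lambda):=Lr\Big(\rho^N+2\kappa\,\frac{N-1}{N}\sum_{i=0}^{N-1}\rho^i\Big)+\frac1N\sum_{j\in[t]\setminus S}\Gamma(n_j),$$

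*where*

$$\Gamma(n)=B\sqrt{\frac{2d\ln(1+2Lr\sqrt n/B)}{n}}+\frac{2B}{\sqrt n}.$$

*If $\mu\le0$ and $N\ge2$, the bound holds without the terms $\Gamma(n_j)$.*

HDZ prove the first bound with $4B$ in front of the square root. Our proof, in Appendix C, follows one number along the trajectory: the mean distance from the current model to the task minimizers.

## 4. Gradient-based CLU

The natural forgetting method makes no correction. It relies on later training and on the added noise.

**Theorem 4.1.** *Under Assumptions 2.3 and 2.4, let $\bar\Delta_j=0$ for all $j$. Then*

$$\|e_t\|\le\gamma_t:=\frac L\lambda\sum_{s\in S}\rho^{m(s,t)} .$$

*For every valid $c$, the method is $(\varepsilon,\delta)$-certified and*

$$\mathcal E_{\rm LU}\le L\gamma_t\big(1+c\sqrt d/\varepsilon\big)+\mathcal E(\lambda). \tag{2}$$

Taking $c=c_0$ gives the bound of HDZ. The proof is in Appendix D. It uses only that a retained task multiplies the error by at most $\rho$, while a deleted task adds at most $L/\lambda$.

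## 5. Hessian-based CLU and Its Forgetting-Enhanced Variant

We now describe the Hessian correction, bound its error, and treat the variant that stores less.

### 5.1 The Hessian-based correction

The learner stores $\Delta_j$ and a symmetric approximation $\hat H_j$ of $H_j=\frac1{n_j}\sum_{z\in D_j}\nabla^2\ell(y_j,z)$. Put

$$\hat P_j=\lambda(\hat H_j+\lambda I)^{-1},\qquad \Phi_a(q,s)=\prod_{j\in(s,q]\setminus S_{\le t_a}}\hat P_j ,$$

with later factors on the left. Thus $\Phi_a(q,s)$ is the learner's estimate, after request $a$, of how a perturbation at time $s$ propagates to time $q$. The correction of HDZ is

$$\bar\Delta_{t_a}=\sum_{s\in S_{\le t_a}}\Phi_a(t_a,s)\Delta_s-\sum_{b<a}\Phi_a(t_a,t_b)\bar\Delta_{t_b}. \tag{3}$$

Our analysis reads (3) as follows. A perturbation $\xi$ at time $s$ and a perturbation $-\Phi_a(q,s)\xi$ at time $q$ form a *cancelling pair*: according to $\Phi_a$, they have no joint effect from time $q$ on. A new request changes the estimated propagator, so each old pair leaves a remainder at its right endpoint. Rule (3) completes each remainder, and each newly deleted update, to a new cancelling pair.

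### 5.2 Post-unlearning excess risk

**Assumption 5.1.** For some $\nu>0$, we have $\|\hat H_j-H_j\|\le\nu$ for all $j$.

For the rest of this section, Assumptions 2.3, 2.4 and 5.1 hold and $\lambda>\max\{0,\nu-\mu\}$. As in HDZ, we take $\nu\ne\mu$. Set

$$\hat\rho=\frac{\lambda}{\lambda+\mu-\nu},\quad \hat\kappa=\max\Big\{\frac{M+\nu}{M+\nu+\lambda},\frac{|\mu-\nu|}{\mu-\nu+\lambda}\Big\},\quad K=\frac{M-\mu+\nu}{\nu},\quad \alpha=\frac\rho{\hat\rho}<1 .$$

For $s\le q\le t_k$, define the nonnegative numbers

$$h(s,q)=\alpha^{m(q,t_k)}-\alpha^{m(s,t_k)},\qquad G_b(s,q)=\frac{\hat\kappa}{1-\hat\rho}\cdot\frac{\hat\rho^{\,m_b(s,q)}-\hat\rho^{\,m_{b-1}(s,q)}}{\hat\rho^{\,m(s,q)}} .$$

For $s\le t_i$, the *disorder coefficients* are

$$C_{i,a}(s)=1\quad(i\ge a),\qquad C_{i,a}(s)=\sum_{b=i+1}^kG_b(s,t_i)\,C_{b,a}(t_i)\quad(i<a). \tag{4}$$

**Proposition 5.2.** *With the correction (3),*

$$\|e_t\|\le\gamma_t:=\frac{KL}{\lambda}\,\rho^{t-t_k}\sum_{i=1}^k\sum_{s\in S_{t_i}}\hat\rho^{\,m(s,t_k)}\,V_i(s),$$

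*where*

$$V_i(s)=h(s,t_i)+\sum_{a=i+1}^kC_{i,a}(s)\,h(t_{a-1},t_a).$$

The proof is in Appendix E.1, and Appendix B checks that this is the bound of HDZ. The first term of $V_i(s)$ is the cost of the pair created when task $s$ is deleted. The sum is the cost of the pairs descended from it. If no request reaches back to or beyond the previous request time, there are no remainders and the sum vanishes. The cases $\nu=0$ and $\nu=\mu$ follow by letting $\nu$ decrease to these values.

**Proposition 5.3.** *Suppose also that the loss has an $L_3$-Lipschitz Hessian, and put $\eta_j=\hat\rho^{\,m(j,t_k)}-\rho^{m(j,t_k)}$. With the correction (3), $\|e_t\|$ is at most*

$$\gamma_t:=\rho^{t-t_k}\Big[\frac{L_3}{2(\lambda+\mu)}\sum_{j\in(\min S,\,t_k]\setminus S}\rho^{m(j,t_k)}\|v_j-y_j\|^2+\frac L\lambda\sum_{s\in S}\eta_s+\sum_{i<k}\eta_{t_i}\|\bar\Delta_{t_i}\|\Big].$$

### 5.3 The forgetting-enhanced correction

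To save storage, HDZ also consider correcting only for tasks learned since the previous request. With $t_0=0$, let $S'_i=\{s\in S_{t_i}:s>t_{i-1}\}$ and $S'=\bigcup_iS'_i$.

**Proposition 5.4.** *With the correction $\bar\Delta_{t_i}=\sum_{s\in S'_i}\Phi_i(t_i,s)\Delta_s$, the error $\|e_t\|$ is at most*

$$\gamma_t:=\frac L\lambda\sum_{i=1}^k\sum_{s\in S'_i}\rho^{m(t_i,t)}\Big[K\big(\hat\rho^{\,m_i(s,t_i)}-\rho^{m_i(s,t_i)}\big)+\big|\rho^{m(s,t_i)}-\rho^{m_i(s,t_i)}\big|\Big]+\frac L\lambda\sum_{s\in S\setminus S'}\rho^{m(s,t)} .$$

In HDZ, the absolute value carries the additional factor $\kappa/|1-\rho|\ge1$.

**Corollary 5.5.** *With $\gamma_t$ from Proposition 5.2, 5.3 or 5.4 and any valid $c$, the corresponding method satisfies Definition 2.1 and the risk bound (2). For Proposition 5.3, where $\gamma_t$ depends on the data, (2) is read with $\mathbb E\gamma_t$.*

## 6. Conclusion

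The CLU guarantees of HDZ follow from a one-step description of the learning rule and one invariant of the unlearning rule. The first gives the CL risk and natural forgetting bounds through scalar recursions. The second, the decomposition into cancelling pairs, handles arbitrary deletion orders. We have not treated the appendix variants of HDZ that feed noise back into training. The decomposition uses no property of the stored matrices, so it may also be useful for other CL regularizers.

## References

- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.
- H. Benarroch, J. Atif and O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.
- X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
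- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy.* Foundations and Trends in Theoretical Computer Science, 2014.
- C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Yaxi Hu, B. Schölkopf and A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.
- Yiting Hu, L. Duan and Q. Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. ICML, 2026. arXiv:2606.29832.
- Q. Kuang and Y. Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.
- S. Neel, A. Roth and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
- X. Qiao, M. Zhang, M. Tang and E. Wei. Hessian-free online certified unlearning. ICLR, 2025.
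- R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization, 1976.
- A. Sekhari, J. Acharya, G. Kamath and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

## A. Related works

The framework, the algorithms and the form of every bound are due to HDZ, whose proof is the only earlier one we know. We keep, and reprove, several of their elementary steps: the one-step linearization, the error formula (7), the telescoping of matrix products, and the passage from error to risk. Our proof of Proposition 5.3 is their argument in our notation. What is new is Lemma E.1 and the summation over its forest. They replace HDZ Lemmas E.8 and E.9 and the induction that proves HDZ Proposition E.2.

The learning rule is a proximal step, whose Lipschitz properties are classical (Rockafellar, 1976). Cai and Diakonikolas (2024) study it as a model of CL. The recursion in Appendix D is the stability argument of Hardt et al. (2016), and Hu, Schölkopf and Sanyal (2025) use a similar principle for passive online unlearning. The net argument in Lemma C.2 is standard (see Shalev-Shwartz et al., 2009).

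Qiao et al. (2025) describe the gap between training and retraining by an affine recursion. Their corrections are additive over requests, whereas those in (3) interact. Kuang and Xia (2026) and Benarroch et al. (2026) study sequential deletions from a fixed training set, with no new tasks between requests.

## B. Notation and conventions

Intervals of time indices contain only integers. Empty sums are zero, empty products are $I$, and matrix norms are spectral. We omit the trivial cases $L=0$ and $B=0$, and in Section 5 the case $k=0$. The rest of this appendix translates our statements into the notation of HDZ and is not used in the proofs.

Our $x_j$, $y_j$ and $v_t$ are their $w_j^{-\mathbf S_{1:j}}$, $w_j^{-\mathbf S_{1:j-1}}$ and $w_t^{-S_{\le t}}$. Also $m_a(s,q)=q-s-n^a_{[s+1,q]}$. The quantities in their Proposition 5.2 are

$$C_2=KL/\lambda,\qquad\beta^1_{i,s}=\hat\rho^{\,m(s,t_k)}h(s,t_i),\qquad \beta^2_{i,s,a}=c_{i,a}(s,t_i)\,h(t_{a-1},t_a),$$

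where $c_{i,a}(s,q)$ denotes their $C^{k-a+1}_{k-i}(t_k,q,s)$. With $q$ a free variable, as in their proof, their defining recursion reads

$$\begin{aligned}
c_{i,a}(s,q)&=G_{i+1}(s,q)\,c_{i+1,a}(q,t_{i+1})+c_{i+1,a}(s,q)&&(a\ge i+2),\\
c_{i,i+1}(s,q)&=G_{i+1}(s,q)+c_{i+1,i+2}(s,q)&&(i\le k-2),\\
c_{k-1,k}(s,q)&=G_k(s,q).
\end{aligned}$$

Substituting repeatedly for the last term gives

$$c_{i,a}(s,q)=\sum_{b=i+1}^{a-1}G_b(s,q)\,c_{b,a}(q,t_b)+\sum_{b=a}^kG_b(s,q).$$

At $q=t_i$ this is (4), so $c_{i,a}(s,t_i)=C_{i,a}(s)$.

The base case above is the one in their proof. Their statement counts deletions in $[s,q]$ in place of $(s,q]$. This can only enlarge their bound, because $(1-\hat\rho^{\,n})/(1-\hat\rho)$ increases with $n$. Proposition 5.2 therefore implies both versions.

## C. Deferred details from Section 3

### C.1 Proof of Theorem 3.1

We use Lemmas C.1 and C.2 below. Relabel the retained tasks as $1,\dots,N$. Since $\hat w_j\to_j\hat w_j$, Lemma C.1 gives $v_j=Pv_{j-1}+(I-P)\hat w_j$ for some $P\in\mathcal P$. Hence, for every $u$,

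$$\|v_j-u\|\le\rho\|v_{j-1}-u\|+\kappa\|\hat w_j-u\|. \tag{5}$$

Let $\phi(w)=\frac1N\sum_{i=1}^N\|w-\hat w_i\|$. Then $\phi(w_0)\le r$ and $\phi(\hat w_j)\le 2r(N-1)/N$. Averaging (5) over $u=\hat w_1,\dots,\hat w_N$ gives $\phi(v_j)\le\rho\,\phi(v_{j-1})+\kappa\,\phi(\hat w_j)$, so

$$\phi(v_N)\le r\rho^N+2r\kappa\,\frac{N-1}N\sum_{i=0}^{N-1}\rho^i .$$

For any fixed $w\in\mathcal W$, Lipschitz continuity and $\hat F_j(\hat w_j)\le\hat F_j(w)$ give

$$F_j(v_N)\le L\|v_N-\hat w_j\|+\hat F_j(w)+\sup_{\mathcal W}(F_j-\hat F_j).$$

Average over $j$, take expectations, apply Lemma C.2, and take the infimum over $w$. This proves the first claim.

For the second, (5) with $u=w_0$ gives $\|v_N-w_0\|\le r\kappa\sum_{i=0}^{N-1}\rho^i$. Thus $F(v_N)-F(w)\le Lr(1+\kappa\sum_{i=0}^{N-1}\rho^i)$ for all $w\in\mathcal W$. If $\mu\le0$ and $N\ge2$, then $1\le\rho^N$ and $1\le2(N-1)/N$, and the claim follows. ∎

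**Lemma C.1 (One step).** *Let $\mathcal P=\{\lambda(H+\lambda I)^{-1}:\mu I\preceq H\preceq MI\}$. Every $P\in\mathcal P$ has $\|P\|\le\rho$ and $\|I-P\|\le\kappa$. If $x\to_jy$ and $x'\to_jy'$, then $\|x-y\|\le L/\lambda$, and $y-y'=P(x-x')$ for some $P\in\mathcal P$.*

*Proof.* The norm bounds hold because $\lambda/(u+\lambda)$ and $u/(u+\lambda)$ are monotone for $u\in[\mu,M]$. As $\mathcal W$ is open, $\lambda(x-y)=\nabla\hat F_j(y)$, which has norm at most $L$. Subtracting the same equation for $x',y'$ gives

$$\lambda(x-x')-\lambda(y-y')=\nabla\hat F_j(y)-\nabla\hat F_j(y')=H(y-y')$$

for some $H$ with $\mu I\preceq H\preceq MI$. If $\hat F_j$ is $C^2$, take $H$ to be its mean Hessian on the segment from $y'$ to $y$. In general, mollify $\hat F_j$, which preserves the Hessian bounds near the segment, and take a limit point of these means. Solving for $y-y'$ finishes the proof. ∎

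**Lemma C.2.** $\mathbb E\sup_{\mathcal W}(F_j-\hat F_j)\le\Gamma(n_j)$.

*Proof.* Put $n=n_j$, $X=F_j-\hat F_j$ and $\tau=B/(L\sqrt n)$. A maximal $\tau$-separated subset of $\mathcal W$ is a $\tau$-net, and by comparison of volumes it has $J\le(1+2r/\tau)^d$ points. Since $X$ is $2L$-Lipschitz, its supremum exceeds its maximum on the net by at most $2B/\sqrt n$.

Hoeffding's lemma gives $\mathbb Ee^{uX(w)}\le e^{u^2B^2/(2n)}$ for each $w$. By Jensen's inequality, the expected maximum on the net is at most

$$\inf_{u>0}\Big(\frac{\ln J}{u}+\frac{uB^2}{2n}\Big)=B\sqrt{\frac{2\ln J}{n}}.\qquad∎$$

## D. Deferred details from Section 4

### D.1 Proof of Theorem 4.1

Here $x_j=y_j$, so Lemma C.1 gives

$$\|e_j\|\le\rho\|e_{j-1}\|\quad(j\notin S),\qquad \|e_j\|\le\|e_{j-1}\|+L/\lambda\quad(j\in S).$$

Since $e_0=0$, we obtain $\|e_t\|\le\gamma_t$. Certification follows from the Gaussian mechanism. Finally, $\mathbb E\|\zeta\|\le\sigma\sqrt d$, so

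$$\mathcal E_{\rm LU}-\mathcal E_{\rm L}\le L\,\mathbb E\big(\|e_t\|+\|\zeta\|\big)\le L\gamma_t\big(1+c\sqrt d/\varepsilon\big).$$

Theorem 3.1 now gives (2). ∎

The certification and risk steps use only $\|e_t\|\le\gamma_t$. Applied conditionally on the data, they also derive Corollary 5.5 from Propositions 5.2–5.4.

## E. Deferred details from Section 5

### E.1 Proof of Proposition 5.2

We record perturbations as sequences of $t$ vectors. Let $[\xi]_s$ be the sequence with $\xi$ in position $s$ and zeros elsewhere. The deletions and corrections of the first $a$ requests form the sequence

$$f^a=\sum_{s\in S_{\le t_a}}[\Delta_s]_s-\sum_{b\le a}[\bar\Delta_{t_b}]_{t_b},\qquad f^0=0. \tag{6}$$

For $j\notin S$, Lemma C.1 gives $P_j\in\mathcal P$ with $e_j=P_je_{j-1}-\bar\Delta_j$. For $j\in S$, we have $e_j=e_{j-1}+\Delta_j-\bar\Delta_j$. Therefore, whatever the corrections are,

$$e_t=\sum_{j=1}^t\Psi(t,j)f^k_j,\qquad\text{where}\quad \Psi(q,s)=\prod_{j\in(s,q]\setminus S}P_j . \tag{7}$$

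**Decomposition into pairs.** For $s\le q$, write

$$\langle s,q,\xi\rangle_a=[\xi]_s-[\Phi_a(q,s)\xi]_q .$$

Define a finite forest whose nodes are labelled by triples $(s,i,\xi)$ with $s\le t_i$:

- The roots are $(s,i,\Delta_s)$ for $i\le k$ and $s\in S_{t_i}$.
- A node $(s,i,\xi)$ has one child $\big(t_i,\,b,\,(\Phi_b-\Phi_{b-1})(t_i,s)\,\xi\big)$ for each $b\in(i,k]$.

By Lemma E.1 below, $f^k$ is the sum of $\langle s,t_i,\xi\rangle_k$ over all nodes. So (7) becomes

$$e_t=\sum_{(s,i,\xi)}\Psi(t,t_i)\,(\Psi-\Phi_k)(t_i,s)\,\xi . \tag{8}$$

**Summation over the forest.** Give the node $(s,i,\xi)$ the weight $\omega=\hat\rho^{\,m(s,t_k)}\|\xi\|$ and the cost $\omega\,h(s,t_i)$. No task after $t_k$ is deleted, so $m(t_i,t)=m(t_i,t_k)+t-t_k$. By Lemma E.2(a) below, the node's term in (8) has norm at most

$$K\rho^{m(t_i,t)}\big(\hat\rho^{\,m(s,t_i)}-\rho^{m(s,t_i)}\big)\|\xi\|=K\rho^{t-t_k}\,\omega\,h(s,t_i).$$

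By Lemma E.2(b), its child with index $b$ has weight at most $G_b(s,t_i)\,\omega$.

We claim that a node and its descendants have total cost at most $\omega V_i(s)$. Since $h$ is additive over adjacent intervals and $C_{b,a}=1$ for $a\le b$,

$$V_b(t_i)=\sum_{a=i+1}^kC_{b,a}(t_i)\,h(t_{a-1},t_a)\qquad(b>i).$$

Together with (4), this gives

$$V_i(s)=h(s,t_i)+\sum_{b=i+1}^kG_b(s,t_i)\,V_b(t_i),$$

and the claim follows by downward induction on $i$. A root has weight at most $\hat\rho^{\,m(s,t_k)}L/\lambda$. Summing over the roots proves the proposition. ∎

**Lemma E.1 (Cancelling pairs).** *Under (3), for $0\le a\le k$,*

$$f^a=\sum_{(s,i,\xi):\ i\le a}\langle s,t_i,\xi\rangle_a .$$

*Proof.* Both sides vanish for $a=0$. For $a\ge1$, define a linear map on sequences supported in $[1,t_a]$ by $\Pi_a[\xi]_s=\langle s,t_a,\xi\rangle_a$. Rule (3) says exactly that

$$f^a=\Pi_a\Big(f^{a-1}+\sum_{s\in S_{t_a}}[\Delta_s]_s\Big).$$

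For $q\le t_a$, the map $\Pi_a$ fixes $\langle s,q,\xi\rangle_a$, because $\Phi_a(t_a,q)\Phi_a(q,s)=\Phi_a(t_a,s)$. Also $\langle s,q,\xi\rangle_{a-1}=\langle s,q,\xi\rangle_a+[(\Phi_a-\Phi_{a-1})(q,s)\xi]_q$. Hence

$$\Pi_a\langle s,q,\xi\rangle_{a-1}=\langle s,q,\xi\rangle_a+\big\langle q,\,t_a,\,(\Phi_a-\Phi_{a-1})(q,s)\,\xi\big\rangle_a. \tag{9}$$

Apply (9) to each term of the decomposition of $f^{a-1}$. Each node with index below $a$ yields its own pair and the pair of its child with index $a$. The terms $\Pi_a[\Delta_s]_s$ yield the roots with index $a$. These are all the nodes with index at most $a$. ∎

**Lemma E.2 (Products).**

*(a) A product of $n$ matrices $\hat P_j$ and a product of $n$ matrices from $\mathcal P$ differ in norm by at most $K(\hat\rho^{\,n}-\rho^n)$.*

*(b) $\|(\Phi_b-\Phi_{b-1})(q,s)\|\le\hat\rho^{\,m(s,q)}\,G_b(s,q)$.*

*Proof.* Suppose $\|A_j\|\le a_j$, $\|A'_j\|\le a'_j$ and $\|A_j-A'_j\|\le\theta(a_j-a'_j)$ for all $j$, with one real $\theta$ of either sign. Exchange the factors one at a time. The bounds on the successive differences telescope to

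$$\Big\|\prod_j A_j-\prod_j A'_j\Big\|\le\theta\Big(\prod_j a_j-\prod_j a'_j\Big). \tag{10}$$

The spectrum of $\hat H_j$ lies in $[\mu-\nu,M+\nu]$, so $\|\hat P_j\|\le\hat\rho$ and $\|I-\hat P_j\|\le\hat\kappa$. For $P=\lambda(H+\lambda I)^{-1}\in\mathcal P$, we have $\hat P_j-P=\lambda^{-1}\hat P_j(H-\hat H_j)P$. Since $\hat\rho-\rho=\hat\rho\rho\nu/\lambda$,

$$\|\hat P_j-P\|\le\frac{\|H-\hat H_j\|}{\nu}\,(\hat\rho-\rho)\le K(\hat\rho-\rho). \tag{11}$$

Part (a) is (10) with $\theta=K$. For (b), $\Phi_b$ arises from $\Phi_{b-1}$ by replacing $\hat P_j$ with $I$ for $j\in S_{t_b}$. Apply (10) with $\theta=\hat\kappa/(1-\hat\rho)$, using the bound $1$ for $I$ and $\hat\rho$ for $\hat P_j$. ∎

### E.2 Proof of Proposition 5.3

For $j\notin S$, Taylor expansion at $y_j$ in the proof of Lemma C.1 gives $e_j=P^\circ_je_{j-1}-\bar\Delta_j+R_j$, where

$$P_j^\circ=\lambda(H_j+\lambda I)^{-1},\qquad \|R_j\|\le\frac{L_3\|v_j-y_j\|^2}{2(\lambda+\mu)} .$$

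For $j<\min S$ we have $v_j=y_j$, so $R_j=0$. Set $R_j=0$ for $j\in S$ as well, and form $\Psi^\circ$ from the $P_j^\circ$ as in (7). Rule (3) gives $\sum_{j\le t_k}\Phi_k(t_k,j)f_j^k=0$. Therefore

$$e_{t_k}=\sum_{j\le t_k}(\Psi^\circ-\Phi_k)(t_k,j)f^k_j+\sum_{j\le t_k}\Psi^\circ(t_k,j)R_j .$$

By (11) with $H=H_j$, we may use $\theta=1$ in (10), so $\|(\Psi^\circ-\Phi_k)(t_k,j)\|\le\eta_j$. Take norms, using (6), $\|\Delta_s\|\le L/\lambda$, $\eta_{t_k}=0$ and $\|e_t\|\le\rho^{t-t_k}\|e_{t_k}\|$. ∎

### E.3 Proof of Proposition 5.4

By (7),

$$e_t=\sum_{i=1}^k\sum_{s\in S_i'}\Psi(t,t_i)\,(\Psi-\Phi_i)(t_i,s)\,\Delta_s+\sum_{s\in S\setminus S'}\Psi(t,s)\Delta_s .$$

Fix $s\in S'_i$, and put $n=m_i(s,t_i)\ge p=m(s,t_i)$. Since $\rho I\in\mathcal P$, the matrix $\rho^{n-p}\Psi(t_i,s)$ is a product of $n$ matrices from $\mathcal P$. By Lemma E.2(a), it is within $K(\hat\rho^{\,n}-\rho^n)$ of $\Phi_i(t_i,s)$. It is also within $|\rho^p-\rho^n|$ of $\Psi(t_i,s)$. The triangle inequality and $\|\Delta_s\|\le L/\lambda$ give the bound. ∎

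## F. Necessity of the two conditions in Section 2.2

In these examples $d=L=1$ and $w_0=0$, and each task distribution is a point mass.

**Hessian bounds almost everywhere do not suffice.** Take $r=5$. Piecewise linear losses satisfy such bounds with $\mu=M=0$, so that $\rho=1$ and $\kappa=0$.

- Take $\lambda=1/10$, and nine tasks with loss $|w+4|$ followed by one with loss $|w-4|$. Then $v_{10}=4$ and $\mathcal E_{\rm L}=6.4$. The bound of HDZ Theorem 3.1 tends to $5$ as the sample sizes grow.
- Take $\lambda=1$, the losses $|w-2|$ and $\min\{|w+2|,|w-3|\}$, and $S_2=\{1\}$. Then $y_1=1$, $y_2=2$ and $v_2=-1$. Natural forgetting has error $3$, against a claimed bound of $1$. The Hessian correction with $\hat H_2=0$ has error $2$, against a claimed bound that tends to $0$ with $\nu$.

**The multiplier must be valid.** Take $r>3$, $\lambda=1$, $S_1=\{1\}$, and the Huber loss with derivative $\max\{-1,\min\{1,w-3\}\}$. Under natural forgetting, $x_1=1$, $v_1=0$ and $\gamma_1=1$. Certification at time $1$ is therefore equivalent to (1). HDZ test only events inside $\mathcal W$, but this makes no difference because $r$ may be arbitrarily large. For fixed $c$, the left side of (1) tends to $1$ as $\varepsilon\to\infty$, so $c_0$ fails for large $\varepsilon$, as Balle and Wang (2018) observed. Thus Theorem 4.1 covers exactly those $(\varepsilon,\delta)$ for which the original certification claim is true.
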